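# The Exact Level Set Direction Gives Dual Ascent a Linear Rate That Depends Only on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a finite concave function of $m\ge2$ variables whose level sets in the nonnegative orthant are bounded. At the current point, maximize an arbitrary subgradient over the exact level set, and move a fixed fraction $t\in(0,1)$ of the way to the maximizer. We prove that $k$ such steps multiply the optimality gap by at most $6(1-r_m(t))^k$, where
$$r_m(t)=\frac{t^2}{(1-t)^{-m}-(1-t)^2}.$$
No number larger than $r_{m-2}(t)$ can replace $r_m(t)$. The best fixed step therefore has worst case rate $(0.6476\ldots+o(1))/m^2$, and a polyhedral example shows that variable steps in $[0,1]$ can gain only a constant factor. With an exact line search, the same directions can converge to a nonoptimal point. We also show that the Frank–Wolfe method, with arbitrary subgradients and vanishing nonsummable steps, asymptotically attains at least $1/m$ of the range of a finite concave function over a compact convex set. This fraction is best possible.

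## 1. INTRODUCTION

Lawphongpanich and Hearn (1987) introduced a class of direction finding problems for the Lagrangian dual function $L$. Its members are derived from one problem, namely to maximize a subgradient of $L$ over a level set of $L$. One member produces the direction of generalized linear programming, which need not be an ascent direction (Hearn and Lawphongpanich, 1989). To obtain a convergent ascent algorithm, they replaced the single subgradient by all $\varepsilon$-active ones and added a line search. They did not consider the rate of convergence.

In this paper, we ask how good the underlying direction is when the level set is exact and the subgradient is arbitrary. The answer depends on the step. With an exact line search, the iterates can jam in the plane. With any fixed step in $(0,1)$, the optimality gap tends to zero linearly, at a rate which depends only on the step and on the number $m$ of multipliers. No smoothness, strong concavity, error bound or Lipschitz constant is involved. We determine the worst case rate up to a shift of two in $m$, and we show that no step size rule improves on its order $1/m^2$.

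The known results with rates depending only on the dimension concern localization methods, which carry a polytope or an ellipsoid from one iteration to the next. Examples are the center of gravity method (Levin, 1965; Newman, 1965) and the linear oracle methods of Halbey, Welzel and Pokutta (2026). The algorithm below carries only the current point. Cheng, Cheng and Yau (2005) and Behling et al. (2026) derive other directions from the shape of a level set. Both require derivatives, and the linear rate in the latter paper depends on a condition number. So do the linear rates of Lacoste-Julien and Jaggi (2015) for variants of the method of Frank and Wolfe (1956). Our bounds count direction finding problems, each of which may be as hard as the dual itself. They measure the quality of the direction and do not improve the oracle complexity of concave maximization.

When the level is held fixed, the scheme becomes the Frank–Wolfe method. That method can fail on nondifferentiable functions (Nesterov, 2018), and the usual remedy is to modify it (see Silveti-Falls, Molinari and Woodstock, 2026, and their references). We determine how badly the unmodified method can fail. To our knowledge, both this bound and the rate above are new.

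Section 2 fixes the notation. Section 3 states the direction finding problem and examines the line search. Section 4 presents the fixed step algorithm and its rate, and Section 5 gives the lower bounds. Finally, Section 6 treats the Frank–Wolfe method.

## 2. PRELIMINARIES

Let $X$ be compact, let $f:X\to R$ and $g:X\to R^m$ be continuous, and let $m\ge2$. The primal problem and its dual are

$$\text{P1:}\qquad \min\{f(x): g(x)\le b,\ x\in X\},$$
$$\text{D1:}\qquad L^*=\max\{L(u):u\ge0\},$$

where $L$ is evaluated by solving the subproblem

$$\text{S1:}\qquad L(u)=\min\{f(x)+u[g(x)-b]:x\in X\}.$$

Juxtaposition of vectors denotes the dot product, $[u]_j$ is the $j$-th component of $u$, and $e_j$ is the $j$-th unit vector.

The function $L$ is finite and concave on $R^m$. We write $h\in\partial L(u)$, and call $h$ a subgradient, if
$$L(v)\le L(u)+h(v-u)\quad\text{for all }v.\tag{2.1}$$
Every solution $x$ of (S1) supplies the subgradient $g(x)-b$.

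We assume that $g(x_0)<b$ for some $x_0\in X$. Since $L(v)\le f(x_0)+v[g(x_0)-b]$, the level sets
$$S(u)=\{v\ge0:L(v)\ge L(u)\}$$
are compact, and (D1) has a solution $u^*$. Concavity and this compactness are all that Section 4 uses. For a sequence of iterates $u_k$, we write $\Delta_k=L^*-L(u_k)$.

Our examples are minima of finitely many affine functions, called pieces, one of which has a gradient with negative components. Each such function is the dual of a problem (P1) of the above kind, with $X$ indexing the pieces.

## 3. A DIRECTION FINDING PROBLEM OVER THE LEVEL SET

Given $u\ge0$ and $h\in\partial L(u)$, consider

$$\text{DF:}\qquad \max\{h(v-u): v\in S(u)\}.$$

This is problem (DF1) of Lawphongpanich and Hearn with the level set at $L(u)$. Since $u^*$ is feasible, (2.1) shows that its optimal value is at least $L^*-L(u)$. If $L$ is a strictly concave quadratic and the nonnegativity constraints are redundant, then $S(u)$ is an ellipsoid and the solution $v$ is opposite to $u$. In that case $v-u$ is twice the Newton step.

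For finite $X$ and $\varepsilon\ge0$, let $X_\varepsilon(u)$ be the set of $\varepsilon$-optimal solutions of (S1). Their problem (DF3), with the exact level set in place of its approximation, is

$$\text{DF}(\varepsilon):\qquad \max_{v\in S(u)}\ \min\{[g(y)-b](v-u):y\in X_\varepsilon(u)\}.$$

An exact line search moves to a maximizer of $L$ on the segment $[u,v]$. The following examples, in the spirit of those of Demyanov and Malozemov (1974) and Wolfe (1975) for steepest descent, show that this is a poor choice.

**Theorem 3.1:** Let $m=2$ and let the line search be exact.

(i) There are a function $L$ with five pieces and a starting point for which the directions from (DF), with any subgradients, and those from DF(0) lead to a nonoptimal limit.

(ii) For each $0<\varepsilon\le1/10$, there are a function $L$ with five pieces and a starting point for which the directions from DF$(\varepsilon)$ give $-5\le L(u_k)<0$ for all $k\le 1/(2\varepsilon)-1$, while $L^*\ge5/7$.

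**Proof:** Use the coordinates $(\xi,\zeta)=u-(2,2)$ and the pieces
$$\ell_1=3\xi+2\zeta,\quad \ell_2=c\xi+2\eta,\quad \ell_3=2\xi+3\zeta,\quad \ell_4=c\zeta+2\eta,\quad \ell_5=1-\xi-\zeta .$$
Take $(c,\eta)=(4,0)$ and $\varepsilon=0$ for (i), and $(c,\eta)=(5,2\varepsilon)$ for (ii). The function $L$ is symmetric in $\xi$ and $\zeta$.

Suppose that $X_\varepsilon(u)=\{1,2\}$, and define $v$ by $\ell_4(v)=\ell_5(v)=L(u)$. Every convex combination of $\nabla\ell_1$ and $\nabla\ell_2$ is a strictly positive combination of $-\nabla\ell_4$ and $-\nabla\ell_5$. So, if $v\in S(u)$, then $v$ is the unique solution of both direction finding problems.

(i) At $(-2s,-s)$ with $0<s\le1$, the pieces equal $-8s,-8s,-7s,-4s,1+3s$. The point $v=(1+10s,-2s)$ lies in $S(u)$. Along the segment to $v$, $\ell_3$ increases and $\ell_4$ decreases. The step $t=3s/(2+25s)$ leads to $(-s',-2s')$, where $s'=s(1+t)/2\le0.56s$. There $L=\ell_3=\ell_4$, so this point is the unique result of the line search. It is the mirror image of a point of the original form. Starting from $s=1$, the iterates therefore tend to $(0,0)$, where $L=0$. However, $L=2/3$ at $(1/6,1/6)$.

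(ii) At $(-s,\eta-s)$ with $\eta\le s\le1$, we have $L=\ell_1=\ell_2=2\eta-5s<0$, and the other pieces exceed $L$ by at least $\eta>\varepsilon$. The point $v=(1+6s-2\eta,-s)$ lies in $S(u)$. Again $\ell_3$ increases and $\ell_4$ decreases along the segment. The segment meets the line $\xi-\zeta=\eta$ at a point $(\eta-s',-s')$ with $s-\eta\le s'\le s$. There $L=\ell_3=\ell_4$, so this point is the next iterate. Starting from $s=1$, we obtain $s_k\ge1-k\eta\ge\eta$ for $k\le1/\eta-1$. Finally, $L=5/7$ at $(1/7,1/7)$. ∎

## 4. A FIXED STEP ALGORITHM AND ITS RATE OF CONVERGENCE

The algorithm below uses neither a line search nor the sets $X_\varepsilon(u)$.

**A Fixed Step Algorithm**

*Step 0.* Select $t\in(0,1)$ and $u_0\ge0$. Set $k=0$.

*Step 1.* (Direction finding) Take any $h_k\in\partial L(u_k)$, and let $v_k$ be any solution of (DF). If $h_k(v_k-u_k)=0$, stop, since $u_k$ is optimal.

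*Step 2.* (Move) Set $u_{k+1}=(1-t)u_k+tv_k$, increase $k$ by one, and return to Step 1.

By concavity, $\Delta_{k+1}\le\Delta_k$. However, $v_k-u_k$ need not be an ascent direction, and a single step may gain nothing. We show that a step which gains little must enlarge a certain sum of determinants, and that this sum is bounded. Determinants are used in a similar way to analyze algorithms for optimal design (Wynn, 1970; Khachiyan, 1996).

For a finite family $P=(p_i)$ in an $n$-dimensional space with a fixed basis, define
$$V(P)=\sum_{|I|=n}|\det p_I|,$$
where $p_I$ is the matrix with columns $p_i$, $i\in I$. This is the volume of the zonotope generated by $P$. Let $V^j(P)$ be the part of the sum in which $j\in I$.

**Lemma 4.1:** For every linear function $a$ and every index $j$,
$$|a(p_j)|\,\big(V(P)-V^j(P)\big)\le V^j(P)\sum_{i\ne j}|a(p_i)|.$$
Equivalently, $|a(p_j)|\,V(P)\le V^j(P)\sum_i|a(p_i)|$.

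**Proof:** Suppose that $j\notin I$ and $\det p_I\neq0$. Expanding $p_j$ in the basis $p_I$ by Cramer's rule gives
$$|a(p_j)|\,|\det p_I|\le\sum_{i\in I}|a(p_i)|\,|\det p_{I-i+j}|.$$
Sum over all such $I$. For fixed $i$, the sets $I-i+j$ are distinct and contain $j$, and the result follows. ∎

Since $\sum_jV^j(P)=nV(P)$, this is a determinant form of the known fact that $\ell_1$ sensitivities sum to at most the dimension (see, e.g., Woodruff and Yasuda, 2023).

For the next two lemmas, assume that $\Delta_0>0$ and translate the origin to $u^*$. Write $S_k=S(u_k)$, and work in the linear span of $S_0$, whose dimension $n$ satisfies $1\le n\le m$. Choose $c_0,\dots,c_n\in S_0$ to maximize
$$D=\big|\det\big((c_0,1),\dots,(c_n,1)\big)\big|.$$
Since $0\in S_0$, we have $D>0$. With $w_{ik}=t(1-t)^{k-1-i}$, let $P_k$ be the following family in dimension $n+1$:
$$\frac{(1-t)^k}{n+1}\,(c_j,\Delta_0),\quad j=0,\dots,n,\qquad\qquad w_{ik}\,(v_i,\Delta_i),\quad i=0,\dots,k-1 .$$
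Thus $P_{k+1}$ consists of $(1-t)P_k$ and the new vector $t(v_k,\Delta_k)$. Put $V_k=V(P_k)$ and
$$R_k=2(1-t)^k\Delta_0+\sum_{i<k}w_{ik}\Delta_i .$$
Then $R_0=2\Delta_0$, $R_k>\Delta_k$, and $R_{k+1}=(1-t)R_k+t\Delta_k$. Hence, when $\Delta_k>0$,
$$R_{k+1}=(1-\rho_k)R_k,\qquad\text{where }\rho_k=t(1-\Delta_k/R_k)\in(0,t).\tag{4.1}$$
Finally, define
$$\Phi(x)=\frac{t^2}{x}+\frac{(1-t)^2}{1-x}=\frac{1-2t+t^2/x}{1-x},\qquad 0<x\le t .$$

**Lemma 4.2:** If $\Delta_k>0$, then $V_{k+1}/R_{k+1}\ge(1-t)^m\,\Phi(\rho_k)\,V_k/R_k$.

**Proof:** Inequality (2.1) at $v=0$ gives $h_ku_k\le-\Delta_k<0$. Define
$$a(v,s)=s-\Delta_k\frac{h_kv}{h_ku_k},\qquad W=a(v_k,\Delta_k).$$
For $v\in S_k$, (2.1) and the optimality of $v_k$ give $h_ku_k\le h_kv\le h_kv_k$. That is,
$$0\le a(v,\Delta_k)\le W.$$
Taking $v=0$ shows that $W\ge\Delta_k$. If $i\le k$ and $v\in S_i$, then $(\Delta_k/\Delta_i)v\in S_k$ by concavity. Since $a$ is linear,
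$$0\le a(v,\Delta_i)\le W\Delta_i/\Delta_k\qquad\text{for } v\in S_i,\ i\le k.\tag{4.2}$$
So $a$ is nonnegative on $P_k$, and its sum over the first $n+1$ members is at most $(W/\Delta_k)(1-t)^k\Delta_0$.

For the other members, use $u_k=(1-t)^ku_0+\sum_{i<k}w_{ik}v_i$ and $a(u_0,\Delta_0)\ge0$ to obtain
$$0\le\sum_{i<k}w_{ik}\,a(v_i,\Delta_i)\le a\big(u_k,\,R_k-(1-t)^k\Delta_0\big)=R_k-(1-t)^k\Delta_0-\Delta_k .$$
Since $W/\Delta_k\ge1$, the two estimates combine to give
$$\sum_{p\in P_k}a(p)\le\frac{W}{\Delta_k}(R_k-\Delta_k).\tag{4.3}$$

Now apply Lemma 4.1 to $P_{k+1}$ and its new vector, on which $a$ equals $tW$. The determinants that do not involve this vector sum to $(1-t)^{n+1}V_k$. Therefore
$$V_{k+1}\ge(1-t)^{n+1}V_k\Big(1+\frac{t\Delta_k}{(1-t)(R_k-\Delta_k)}\Big)=(1-t)^n\Big(1-2t+\frac{t^2}{\rho_k}\Big)V_k,$$
where the inequality uses (4.3) and the equality uses (4.1). Dividing by $R_{k+1}=(1-\rho_k)R_k$ and using $n\le m$ completes the proof. ∎

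**Lemma 4.3:** For every $k$, $V_k/R_k\le e^{m^2}\,V_0/R_0$.

**Proof:** The members of $P_k$ have the form $\omega_i(z_i,s_i)$, where $z_i\in S_0$, $s_i\ge0$, $\sum_i\omega_i=1$ and $\sum_i\omega_is_i\le R_k$. Since $0\in S_0$, the choice of $D$ implies that any $n$ points of $S_0$ have determinant at most $D$ in absolute value. Expanding each determinant in $V_k$ along the last coordinate gives
$$V_k\le D\sum_i\omega_is_i\sum_{|J|=n}\ \prod_{j\in J}\omega_j\le \frac{DR_k}{n!}.$$
On the other hand, $V_0/R_0=D/(2(n+1)^{n+1})$. Since $(n+1)^n/n!=\prod_{i=1}^n(1+1/i)^i\le e^n$, the ratio of $V_k/R_k$ to $V_0/R_0$ is at most $2(m+1)e^m$. For $m\ge2$, this is at most $e^{m^2}$. ∎

**Lemma 4.4:** Let $E=(1-t)^{-m}$. The equation $\Phi(\rho)=E$ has a unique solution $\rho\in(0,t)$, and $\rho\ge r_m(t)$. Moreover, there is a number $\mu\ge m^2/(1-\rho)$ such that
$$\ln(\Phi(x)/E)\ge\mu(\rho-x)\qquad\text{for all }x\in(0,t).$$

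**Proof:** On $(0,t]$, $\Phi$ decreases strictly from $+\infty$ to $1$, so $\rho$ exists and is unique. The inequality $t^2/\rho\le E-(1-t)^2$ gives $\rho\ge r_m(t)$.

The function $\Phi$ is a sum of two log-convex functions, so $\ln\Phi$ is convex. Its tangent at $\rho$ gives the stated inequality with
$$\mu=(A^2-B^2)/E,\qquad A=t/\rho>1,\qquad B=(1-t)/(1-\rho)<1.$$
From $E=tA+(1-t)B\le tA+1-t$ we get $A-1\ge(E-1)/t$. Also $1-\rho\ge1-1/A$. Hence
$$(1-\rho)\mu\ge\frac{(1-1/A)(A^2-1)}{E}\ge\frac{(A-1)^2}{E}\ge\frac{(E-1)^2}{Et^2}\ge\frac{(\ln E)^2}{t^2}\ge m^2,$$
where the last two inequalities follow from $E^{1/2}-E^{-1/2}\ge\ln E\ge mt$. ∎

**Theorem 4.5:** For every $t\in(0,1)$, every starting point, and all choices of $h_k$ and $v_k$, the iterates of the algorithm satisfy
$$L^*-L(u_N)\le6\,\big(1-r_m(t)\big)^N\,\big(L^*-L(u_0)\big).$$
In particular, with $t=1/(m+1)$ and $0<\delta<1$, we have $\Delta_N\le\delta\Delta_0$ whenever $N\ge e(m+1)^2\ln(6/\delta)$.

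**Proof:** We may assume that $\Delta_N>0$. Lemmas 4.2 and 4.3 give
$$\sum_{k<N}\ln(\Phi(\rho_k)/E)\le m^2.$$
By Lemma 4.4, $\sum_{k<N}(\rho-\rho_k)\le m^2/\mu\le1-\rho$. From (4.1) and the concavity of the logarithm,
$$\ln\frac{R_N}{R_0}=\sum_{k<N}\ln(1-\rho_k)\le N\ln(1-\rho)+\sum_{k<N}\frac{\rho-\rho_k}{1-\rho}\le N\ln(1-\rho)+1 .$$
Thus $\Delta_N\le R_N\le2e(1-\rho)^N\Delta_0$, and the first claim follows from $\rho\ge r_m(t)$. For $t=1/(m+1)$ we have $E<e$, so $r_m(t)\ge t^2/e$. ∎

For finite $X$, the minimax theorem shows that a solution of DF(0) solves (DF) for some subgradient. So Theorem 4.5 also covers the directions from DF(0).

## 5. LOWER BOUNDS

One family of polyhedral functions gives both lower bounds. Fix $1<\beta<m$ and define
$$T(u)=\frac1{m-1}\sum_i[u]_i,\qquad w_j(u)=T(u)-[u]_j .$$
The map $u\mapsto w(u)$ is a linear bijection with $\sum_jw_j=T$, and $w\ge0$ implies $u\ge0$. Let
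$$\ell_j(u)=(\beta-1)T(u)-\beta[u]_j=\beta w_j(u)-T(u),\qquad L=\min_{1\le j\le m}\ell_j .$$
The average of the pieces is $-(1-\beta/m)T$, so $u^*=0$ and $L^*=0$. To meet the assumption of Section 2, add the piece $1-(1-\beta/m)T$, which is never active. The gap at $u$ is
$$\Delta=T-\beta\min_jw_j\ge(1-\beta/m)T.\tag{5.1}$$

**Lemma 5.1:** Let $w_j$ be a smallest entry of $w=w(u)$, and let $h=\nabla\ell_j$. Then (DF) has a unique solution $v$, and $w(v)=\Delta e_j$. Hence a step of size $t$ replaces $w$ by $(1-t)w+t\Delta e_j$.

**Proof:** The constraints of (DF) are $v\ge0$ and $\beta[v]_i\le\Delta+(\beta-1)T(v)$ for all $i$. Summing those with $i\ne j$ gives $T(v)\le\Delta+\beta[v]_j/(m-1)$. Therefore
$$\ell_j(v)\le(\beta-1)\Delta-\frac{\beta(m-\beta)}{m-1}[v]_j\le(\beta-1)\Delta .$$
Equality holds exactly when $[v]_j=0$ and $[v]_i=\Delta$ for all $i\neq j$. This point is feasible and has $w(v)=\Delta e_j$. ∎

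**Theorem 5.2:** For every $m\ge2$ and $t\in(0,1)$, there are $\beta$ and $u_0$ for which the fixed step algorithm gives
$$\Delta_k=\sigma^k\Delta_0>0,\qquad\text{with }\sigma\ge1-r_{m-2}(t).$$
At every iterate, $L$ is differentiable and (DF) has a unique solution.

**Proof:** Let $G(\gamma)=1+\gamma+\dots+\gamma^{m-1}$, and consider the equation
$$(1-t)\gamma=1-\beta t/G(\gamma).$$
Its left side is smaller than its right side at $\gamma=1$ and larger at $\gamma=1/(1-t)$. So it has a root $\gamma>1$. Put $\sigma=(1-t)\gamma$ and $G=G(\gamma)$.

Start from $w=(1,\gamma,\dots,\gamma^{m-1})$. Then $\Delta=G-\beta$, and the equation gives
$$t\Delta=(1-t)(\gamma-1)G=(1-t)(\gamma^m-1).$$
By Lemma 5.1, the next vector is $\sigma(\gamma^{m-1},1,\gamma,\dots,\gamma^{m-2})$. Thus each step permutes the entries and multiplies them by $\sigma$, and the smallest entry is always unique.

Since $G\ge m$, we have $\sigma\ge1-\beta t/m$. Consequently
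$$G=\sum_{i<m}\frac{\sigma^i}{(1-t)^{i}}\ge\Big(1-\frac{\beta t}m\Big)^{m-1}\frac{1-(1-t)^m}{t(1-t)^{m-1}} .$$
Because $(1-t/m)^{m-1}>1-t$, we can take $\beta>1$ so close to $1$ that $(1-\beta t/m)^{m-1}\ge\beta(1-t)$. Then
$$1-\sigma=\frac{\beta t}{G}\le\frac{t^2(1-t)^{m-2}}{1-(1-t)^m}=r_{m-2}(t).\qquad∎$$

Define the worst case rate $r^*(m,t)$ as the supremum of the numbers $r<1$ such that $\Delta_k=O((1-r)^k)$ in every run of the algorithm on every problem with $m$ multipliers.

**Corollary 5.3:** We have $r_m(t)\le r^*(m,t)\le r_{m-2}(t)$, and
$$\lim_{m\to\infty}m^2\sup_t r^*(m,t)=\kappa,\qquad\text{where }\kappa=\max_{c>0}\frac{c^2}{e^c-1}=0.6476\ldots$$
The steps $t=c/m$ with the maximizing value $c=1.5936\ldots$ attain this limit.

**Proof:** The inequalities restate Theorems 4.5 and 5.2. The limit follows from $r_m(t)\le t^2/(e^{mt}-1)\le\kappa/m^2$ and $m^2r_m(c/m)\to c^2/(e^c-1)$. ∎

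For instance, the midpoint step $t=1/2$ solves the quadratic problem of Section 3 at once, but its worst case rate lies between $1/(2^{m+2}-1)$ and $1/(2^m-1)$.

The next theorem allows steps that vary and are chosen with full knowledge of $L$.

**Theorem 5.4:** Let $\beta=m^2/(m^2-m+1)$ and $w(u_0)=(1,\dots,1)$. Let each $h_k$ be supplied by a solution of (S1), and let $v_k$ solve (DF). Then, for arbitrary steps $t_k\in[0,1]$,
$$\Delta_N\ge\Delta_0\exp\Big(-\frac{N+m-1}{(m-1)^2}\Big).$$

**Proof:** By Lemma 5.1, the sorted entries of $w(u_{k+1})$ are continuous functions of $t_k$ and the sorted entries of $w(u_k)$. So $\Delta_N$ is continuous in the steps, and we may assume that all $t_k<1$. Put $t_k=0$ for $k\ge N$.

Let $\pi_k=\prod_{i<k}(1-t_i)$ and $H_k=w(u_k)/\pi_k$. Let $A_k$ be the sum of the entries of $H_k$, and let $y_k$ be its smallest entry. Then $\Delta_k=\pi_k(A_k-\beta y_k)$. Step $k$ adds $t_k(A_k-\beta y_k)/(1-t_k)$ to one smallest entry of $H_k$ and leaves the others unchanged. Hence $y_k$ is positive and nondecreasing, and $\Delta_k=\pi_{k+1}(A_{k+1}-\beta y_k)$. Using (5.1),
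$$\ln\frac{\Delta_k}{\Delta_{k+1}}\le\frac{\beta(y_{k+1}-y_k)}{A_{k+1}-\beta y_{k+1}}\le\frac{\beta m}{m-\beta}\cdot\frac{y_{k+1}-y_k}{A_{k+1}}.\tag{5.2}$$

After $i-1$ further steps, at least one of the $i$ smallest entries of $H_{k+1}$ is unchanged. So $y_{k+i}$ is at most the $i$-th smallest entry of $H_{k+1}$, and $A_{k+1}\ge y_{k+1}+\dots+y_{k+m}$. The inequality between the arithmetic and harmonic means gives
$$\frac1{A_{k+1}}\le \frac1{m^{2}}\sum_{i=1}^m\frac1{y_{k+i}}.$$
Substitute this in (5.2), note that $\beta/(m(m-\beta))=1/(m-1)^2$, and sum over $k$:
$$(m-1)^2\ln\frac{\Delta_0}{\Delta_N}\le\sum_{k<N}\sum_{i=1}^m\frac{y_{k+1}-y_k}{y_{k+i}}\le\sum_{l=1}^{N+m-1}\frac1{y_l}\sum_{k<l}(y_{k+1}-y_k)\le N+m-1.\qquad∎$$

On this example, every step size rule needs at least $(m-1)^2\ln(1/\delta)-m+1$ iterations to reduce the gap by the factor $\delta$. For large $m$, the fixed step of Corollary 5.3 needs at most $1.55\,m^2\ln(6/\delta)$ iterations on every problem.

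## 6. A FIXED LEVEL AND THE FRANK–WOLFE METHOD

Suppose now that the feasible region of (DF) is never updated. More generally, let $K\subset R^m$ be any compact convex set, and let $L$ be finite and concave on $R^m$ and nonconstant on $K$. Starting from $u_0\in K$, the Frank–Wolfe method with steps $t_k\in(0,1]$ is

$$\text{FW:}\qquad h_k\in\partial L(u_k),\qquad v_k\in\arg\max_{v\in K}h_kv,\qquad u_{k+1}=(1-t_k)u_k+t_kv_k .$$

Let $d$ be the largest dimension of the linear span of $\partial L(y)$ for $y\in K$, so that $1\le d\le m$. Let $M(y)$ be the set of points which maximize $hv$ over $K$ for some $h\in\partial L(y)$.

**Lemma 6.1:** Assume that $\min_KL=0$ and $\max_KL=1$. If $y\in K$, $L(y)<1/d$ and $\bar v\in\operatorname{conv}M(y)$, then some $h\in\partial L(y)$ satisfies $h(\bar v-y)\ge1/d-L(y)$.

**Proof:** Write $\bar v=\sum_j\lambda_jv_j$ as a convex combination with positive weights, where $v_j$ maximizes $h_jv$ over $K$ and $h_j\in\partial L(y)$. Let $z=L(y)$, and let $u^*$ maximize $L$ on $K$. By (2.1), $h_j(u^*-y)\ge1-z$. Define
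$$\theta_j=\frac{1-z}{h_j(u^*-y)}\in(0,1],\qquad a_j(p)=\theta_jh_jp,\qquad x=y-\frac z{1-z}(u^*-y).$$
Then, for all $v$ and $j$,
$$a_j(v-x)=z+\theta_jh_j(v-y).\tag{6.1}$$
For $v\in K$ this is nonnegative, because $h_j(v-y)\ge L(v)-z\ge-z$. Moreover, $a_j(v_j-x)\ge a_j(u^*-x)=1$.

Let $p_i$ be the orthogonal projection of $\lambda_i(v_i-x)$ on the span of $\partial L(y)$. The projection does not change the value of any $a_j$. Apply Lemma 4.1 to $P=(p_i)$ in its own span, whose dimension $n$ satisfies $1\le n\le d$. This gives
$$\frac{\lambda_j}{a_j(\bar v-x)}\le\frac{a_j(p_j)}{\sum_ia_j(p_i)}\le\frac{V^j(P)}{V(P)} .$$
The right sides sum to $n\le d$, so $a_j(\bar v-x)\ge1/d$ for some $j$. By (6.1), $\theta_jh_j(\bar v-y)\ge1/d-z>0$, and the lemma follows from $\theta_j\le1$. ∎

We now pass to continuous time, following the technique of Benaïm, Hofbauer and Sorin (2005).

**Theorem 6.2:** If $t_k\to0$ and $\sum_kt_k=\infty$, then every sequence generated by (FW) satisfies
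$$\liminf_{k\to\infty}L(u_k)\ \ge\ \min_KL+\frac1d\Big(\max_KL-\min_KL\Big).$$
In particular, this holds with $m$ in place of $d$. For each $m\ge2$, the constant $1/m$ cannot be increased.

**Proof:** Normalize $L$ as in Lemma 6.1. Let $\tau_k=\sum_{i<k}t_i$, and let $U$ be the piecewise linear path with $U(\tau_k)=u_k$. Its slope on $(\tau_k,\tau_{k+1})$ is $v_k-u_k$.

Choose a subsequence along which $L(u_k)$ tends to its lower limit $\lambda$, and fix $A>0$. The paths $y_k(s)=U(\tau_k-A+s)$, $0\le s\le A$, are defined for large $k$ and have a common Lipschitz constant. A further subsequence therefore converges uniformly to a Lipschitz path $y$ in $K$ with $L(y(A))=\lambda$.

Let $s\in(0,A)$ be a point where $y$ and $L\circ y$ are differentiable. The map $\partial L$ has a closed graph and is bounded on $K$, so $M$ is upper semicontinuous with compact values. Fix $\eta>0$. Since $t_i\to0$, for small $s'-s>0$ and large $k$, all slopes of $y_k$ on $[s,s']$ lie within $\eta$ of the compact convex set $\operatorname{conv}M(y(s))-y(s)$. The same is then true of the difference quotient of $y_k$ on $[s,s']$, and hence of that of $y$. It follows that
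$$y'(s)\in\operatorname{conv}M(y(s))-y(s).$$

For each $h\in\partial L(y(s))$, the function $s'\mapsto L(y(s'))-hy(s')$ is maximal at $s$. So $(L\circ y)'(s)=hy'(s)$ for every such $h$. By Lemma 6.1,
$$(L\circ y)'(s)\ge1/d-L(y(s))$$
whenever the right side is positive. Thus the Lipschitz function $\psi=\max\{1/d-L\circ y,\,0\}$ satisfies $\psi'\le-\psi$ almost everywhere. Since $\psi(0)\le1/d$, we obtain $\lambda\ge(1-e^{-A})/d$. Letting $A\to\infty$ proves the inequality.

For the last claim we adapt the example of Nesterov (2018). Let $0<\eta<1/2$ and
$$L(u)=\min_i[u]_i,\qquad K=\operatorname{conv}\{e_1,\dots,e_m,(1-\eta)(1,\dots,1)\}.$$
Then $\min_KL=0$ and $\max_KL=1-\eta$. Start at $e_1$ and always take a unit vector as the subgradient. Each $v_k$ is then that same unit vector, so the iterates stay in the unit simplex and $L(u_k)\le1/m$. Since $\eta$ is arbitrarily small, the claim follows. ∎

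Therefore, with arbitrary subgradients and vanishing nonsummable steps, a fixed level set guarantees in the limit the fraction $1/m$ of the distance from that level to $L^*$. When the level follows the iterates and the step is fixed, Theorem 4.5 gives linear convergence to $L^*$ itself. Both arguments need the points $v_k$ to lie in the true level set; in Section 4 this enters through the left inequality of (4.2). We make no claim for the members of the class in which $L$ is replaced by a cutting plane approximation, since that inequality can then fail.

## REFERENCES

Behling, R., Corrêa Aquines, R., Ferreira Zanatta, E. and Guigues, V. (2026). The method of ellipcenters for strongly convex minimization. arXiv:2605.12820.

Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.

Cheng, H.-B., Cheng, L.-T. and Yau, S.-T. (2005). Minimization with the affine normal direction. *Commun. Math. Sci.* 3.

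Demyanov, V. F. and Malozemov, V. N. (1974). *Introduction to Minimax.* Wiley.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.

Halbey, J., Welzel, K. and Pokutta, S. (2026). Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

Hearn, D. W. and Lawphongpanich, S. (1989). Lagrangian dual ascent by generalized linear programming. *Oper. Res. Lett.* 8. Report version, 1987.

Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.

Lacoste-Julien, S. and Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. arXiv:1511.05932.

Lawphongpanich, S. and Hearn, D. W. (1987). A Demyanov-type modification for generalized linear programming. Technical report. (The copy used lacks its title page, and these details are from memory.)

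Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6.

Nesterov, Yu. (2018). Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171.

Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *J. ACM* 12.

Silveti-Falls, A., Molinari, C. and Woodstock, Z. (2026). Frank–Wolfe with Moreau envelope smoothing for nonsmooth nonconvex problems. arXiv:2606.00853.

Wolfe, P. (1975). A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* 3.

Woodruff, D. P. and Yasuda, T. (2023). Sharper bounds for $\ell_p$ sensitivity sampling. arXiv:2306.00732.

Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.
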